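# Semi-supervised inference under correct specification: matching the oracle for any outcome model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled samples can improve inference in a correctly specified high-dimensional linear model. We determine what they are worth for arbitrary outcome models. Consider any test or scalar estimator designed for a known covariate law. We prove that its distribution can be reproduced without that knowledge, simultaneously for every conditional law of the outcome, at a cost governed by the entropy of the covariate model. Suppose that this model has log-cardinality $H\le n$ and is estimated uniformly at the rate $(H/N)^{1/2}$, where $n$ and $N$ are the labeled and total sample sizes. The data are then worth order $\min(n,nN/H^2)$ labels with a known covariate law. This rate is sharp for tests and holds up to a logarithm for estimators. In particular, $N\gg H^2$ suffices to match every oracle test, although transforming the data into an oracle sample requires $N\gtrsim nH$. For $s$-sparse Gaussian covariate models, the threshold is $N\asymp s^2$ up to logarithms. For $\alpha$-Hölder covariate densities in dimension $d$, unlabeled samples are worth only $o(n)$ labels when $\alpha>d/2$, and they can change the convergence rate when $\alpha<d/2$.

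## 1. Introduction

Outcomes are often the expensive part of a study. A diagnosis may require chart review, and a phenotype may require years of follow-up, while covariates are recorded routinely. The analyst then holds $n$ independent labeled samples $(X_i,Y_i)$ and $N-n$ further covariate vectors. When the parameter of interest involves the covariate distribution, the additional vectors can reduce variance. This happens for the slope of a misspecified linear model (Chakrabortty and Cai, 2018; Azriel et al., 2022).

Under correct specification the covariates are ancillary, and classical likelihood theory gives unlabeled samples no role (Zhang and Oles, 2000). That conclusion fails in large models. Robins and Ritov (1997) showed that a known sampling design can make an otherwise hopeless problem solvable at the parametric rate. In high-dimensional regression, a known covariance matrix weakens the sparsity needed for inference (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic et al., 2022). Model-X inference rests entirely on a known covariate law (Candès et al., 2018). We call a procedure with such knowledge an *oracle*.

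Chen and Zhang (2023) showed that finitely many unlabeled samples can replace the oracle in linear regression. Write $X=(Z,W)$, where $Z$ is the primary predictor, and suppose that the auxiliary regression of $Z$ on $W\in\mathbb R^d$ is $s$-sparse. They estimate the coefficient of $Z$ at the rate
$$n^{-1/2}+s\log d/(nN)^{1/2},$$
even when the outcome regression is dense. Root-$n$ inference thus holds when $N\gg s^2\log^2d$. Their construction corrects one particular linear bias term, and they leave general M-estimation and non-parametric models open. Yet their condition involves neither $n$ nor the outcome model. It compares $N$ with the squared entropy of the auxiliary model.

This leads to the following question: *Is there a number of covariate vectors, determined by the covariate model alone, that replaces the oracle in every correctly specified inference problem?* We show that there is, for procedures with a low-dimensional output, and that it is the squared entropy. The outcome law is arbitrary. The oracle need not be smooth, asymptotically linear or root-$n$ consistent. When $N$ is below the threshold, we determine how many oracle labels the data are worth. Taking $N=n$ gives a general condition under which the classical conclusion is right.

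The results are information-theoretic. The matching procedure solves a convex program over all decision rules, and we do not claim an efficient algorithm. Comparisons with earlier work and all proofs are in the Supplementary Materials.

## 2. Semi-supervised inference under arbitrary outcome models

A labeled observation $O=(W,Z,Y)$ has density
$$f_W(w)\,p(z\mid w)\,f_{Y|X}(y\mid z,w) \tag{1}$$
with respect to a fixed product $\nu$ of $\sigma$-finite measures on standard Borel spaces. We call $p$ the *auxiliary density*. Put $F=(f_W,f_{Y|X})$, and denote the law (1) by $P_{p,F}$. The variable $W$ may be absent, in which case $p$ is the whole covariate density. Unlabeled samples share $p$ with the labeled samples, but their law of $W$ may differ.

A model is a product set $\mathcal P\times\mathcal F$. By *correct specification* we mean that the target $\theta=\theta(F)$ does not depend on $p$. Examples include coefficients of correctly specified linear, generalized linear and quantile regressions, values of a regression function, average and quantile treatment effects, and the truth of the hypothesis $Y\perp Z\mid W$. An oracle is a family $(T_p)_{p\in\mathcal P}$ of possibly randomized statistics of $n_0$ labeled samples. We write TV for total variation distance.

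### 2.1 The semi-supervised oracle-matching procedure

Let the oracle take values in a finite set $\mathcal T$. Let $\mathcal A$ be a nonempty family of subsets of $\mathcal T$, closed under complements, whose probabilities we wish to reproduce. The size of the output is
$$L=\max\{1,\log|\mathcal T|,\log|\mathcal A|\}.$$
For a test, $L=1$. For an estimator, round to a grid with polynomially many points and take $\mathcal A$ to be the half-lines. This records the distribution function with $L=O(\log n)$. The coverage and length of a confidence interval are handled in the same way.

Suppose that an independent sample has produced a pilot estimate $p_0$ of $p$. A class $\mathcal Q$ of auxiliary densities has *radius* $\rho\in(0,1/2]$ about $p_0$ if every $p\in\mathcal Q$ satisfies
$$p_0=r_p\,p,\qquad \sup_{z,w}|r_p(z,w)-1|\le\rho, \tag{2}$$
for a measurable function $r_p$. The plug-in approach applies $T_{p_0}$ to the observed data. For a general oracle, this is justified only when $n_0\rho^2\to0$.

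We instead alter the statistic. For a randomized rule $S$ based on $n$ labeled samples, define
$$\mathcal M(S)=\sup_{p\in\mathcal Q}\ \sup_F\ \max_{A\in\mathcal A}\big|P^n_{p,F}(S\in A)-P^{n_0}_{p_0,F}(T_{p_0}\in A)\big|. \tag{3}$$
Here $F$ ranges over **all** pairs of densities in (1). The *semi-supervised oracle-matching (SS-OM) procedure* $\widehat T$ is a minimizer of $\mathcal M$. It aims to behave as the oracle would if $Z$ had been drawn from the pilot, with the true $F$ left unchanged.

The reason this is possible is a product structure. Under any prior, moving from $p$ to $p_0$ tilts the posterior by $O(\rho)$. The tilt changes the effect of the next label by $O(\rho)$ *times* the amount by which that label moves the posterior of the pair $(p,A)$ in (3). The total squared movement is limited by entropy. As a result, entropy replaces the sample size in the condition $n_0\rho^2\to0$.

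### 2.2 Theoretical properties

Let $H(\varepsilon)$ be the logarithm of the least number of supremum-norm balls of radius $\varepsilon$, with measurable centers, that cover $\{r_p:p\in\mathcal Q\}$. Define
$$J=\rho L^{1/2}+\int_0^\rho\min\{H(\varepsilon),n\}^{1/2}\,d\varepsilon,\qquad \Delta=\frac{n_0\,n}{(n-n_0)^2}\,LJ^2. \tag{4}$$

**Theorem 1.** *Let $1\le n_0<n$, and let $\mathcal Q$ have radius $\rho$ about $p_0$. For every statistic $T_{p_0}$, the minimum of $\mathcal M$ is attained, and*
$$\mathcal M(\widehat T)\le \mathrm{err}:=C_1\Delta^{1/4}+\rho L,$$
*where $C_1$ is an absolute constant.*

Unlabeled samples enter only through the pilot. The following assumption allows a small approximation error, so that unbounded likelihood ratios are covered.

**Assumption 1** (Pilot estimate). The pilot $\widehat p$ is independent of the $n$ labeled samples and takes countably many values in $\mathcal P$. Each value $p_0$ comes with a class $\mathcal Q(p_0)$ of radius $\rho$ for which the first quantity in (4) is at most $J$. Under each $(p,F)\in\mathcal P\times\mathcal F$, with probability at least $1-\delta$, some $\widetilde p\in\mathcal Q(\widehat p)$ satisfies
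$$\sup_{F'\in\mathcal F}\mathrm{TV}(P_{p,F'},P_{\widetilde p,F'})\le\delta/n.$$

**Theorem 2.** *Let Assumption 1 hold and $1\le n_0<n$.*

*(a) For every oracle and every $(p,F)\in\mathcal P\times\mathcal F$, with probability at least $1-\delta$,*
$$\max_{A\in\mathcal A}\big|P(\widehat T\in A\mid\widehat p)-P^{n_0}_{\widehat p,F}(T_{\widehat p}\in A)\big|\le\mathrm{err}+\delta.$$

*(b) Let $A_F\in\mathcal A$ be the set of wrong answers under $F$, and define the oracle minimax risk*
$$R_k(p)=\inf_T\sup_{F\in\mathcal F}P^k_{p,F}(T\in A_F).$$
*Put $k=\lfloor(1-\rho^{1/2})n_0\rfloor$. There is a single procedure $\widehat T$ such that, for every $p\in\mathcal P$,*
$$\sup_{F\in\mathcal F}P_{p,F}(\widehat T\in A_F)\le R_k(p)+\mathrm{err}+3\delta+\rho^{1/2}.$$

Part (a) transfers level, power, coverage and normal approximations that hold uniformly for the oracle. Part (b) compares with the best oracle at the true $p$.

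Consider a finite class with log-cardinality of order $H$, where $1\le H\ll N$, and the usual radius $\rho\asymp(H/N)^{1/2}$. Put
$$n_*=\frac{nN}{H\min(H,n)}. \tag{5}$$
For tests, $J^2\lesssim n/n_*$. The error therefore vanishes whenever $n_0\le n/2$ and $n_0\ll n_*$. If $N\gg H\min(H,n)$, it vanishes with $n_0=\{1-o(1)\}n$. For estimators with $H\ge\log n$, these conditions change by one factor of $\log n$. The next result shows that (5) is the right order.

**Theorem 3.** *Let $d\ge16$ be an integer with $H=\log d\le N/2$, and let $\rho=\{H/(2N)\}^{1/2}$. There is a class $\mathcal Q=\{p_0,\dots,p_d\}$ of radius $\rho$ about $p_0$ with the following properties. They hold for procedures that use all $n$ labels and all $N$ covariate vectors.*

*(a) There is an alternative to $Y\perp Z\mid W$ that, for each $p\in\mathcal Q$, an oracle with $n_0\ge4000n_*$ labels tests with both error probabilities at most $0.1$. Every test that does not know $p$ has worst-case error probabilities summing to at least $3/4$. In particular, $\mathcal M(S)>1/4$ for every $S$.*

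*(b) Suppose that $d\ge n^3$ and $4000N/H\le n_0\le n$. For every randomized map from the data to $n_0$ observations, there are $p\in\mathcal Q$ and $F$ under which the output law has total variation distance at least $1/2$ from $P^{n_0}_{p_0,F}$.*

Hence, when $H^2\ll N\ll nH$, every individual oracle test can be matched, although the oracle's sample cannot in general be reproduced. The correction must depend on the statistic, and Theorem 1 must depend on the size of the output.

**Remark 1** (The uniform radius). Condition (2) cannot be replaced by a bound on the mean square of $r_p-1$. There is a class with log-cardinality of order $H$ and mean-square radius of order $H/N$ for which Theorem 3(a) already holds with $n_0\asymp N/H$; see Section S2.

## 3. Sample size requirements under sparse and smooth structures

In this section, $L=O(\log n)$. We say that the oracle is *matched with $n_0$ labels* if Assumption 1 can be met with $\mathrm{err}+\delta\to0$. Both conclusions of Theorem 2 then hold with vanishing remainders, for every oracle. If some labeled samples are spent on the pilot, Theorem 2 is applied to the rest.

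### 3.1 Sparse auxiliary models

**Assumption 2** (Sparse auxiliary model). Fix $C_0\ge2$. In both groups, $Z=W^\top\beta+v$, where $v\sim N(0,\sigma^2)$ is independent of $W\in\mathbb R^d$, and
$$\|\beta\|_0\le s,\qquad\|\beta\|_2\le C_0,\qquad 1/C_0\le\sigma\le C_0.$$
In each group, $W$ is centered, $\lambda_{\min}\{E(WW^\top)\}\ge1/C_0$, and $\|u^\top W\|_{\psi_2}\le C_0\|u\|_2$ for all $u$. The two laws of $W$ are unknown and may differ.

**Theorem 4.** *Let Assumption 2 hold, let $n,d\to\infty$, and put $\Lambda=s^2\log^2(dn)\log^3n$.*

*(a) If $N\gg\Lambda$, the oracle is matched with $n_0=\{1-o(1)\}n$ labels.*

*(b) If $N\gg s\log d\log^4n$, the oracle is matched with any $n_0\le n/2$ satisfying $n_0\ll nN/\Lambda$.*

*(c) Suppose that $s\le d^{1/3}$ and $s\log d\le n$. Even in a Gaussian linear outcome model with bounded parameters and $W\sim N(0,I_d)$, every estimator of the coefficient $\theta$ of $Z$ satisfies*
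$$\sup P\left\{|\widehat\theta-\theta|\ge\frac{s\log d}{96(nN)^{1/2}}\right\}\ge\frac12-o(1).$$

An oracle attains the rate $n_0^{-1/2}$ in part (c). Thus the threshold in (a) and the number of labels in (b) are optimal up to logarithms in that range. Up to logarithms, the rate of Chen and Zhang (2023) is the parametric rate at the effective sample size $\min(n,nN/s^2)$. The same effective sample size is available for every outcome model, including problems whose oracle rate is slower than root-$n$.

For example, let $T_p$ be the conditional randomization test of Candès et al. (2018), with any black-box statistic. When $N\gg\Lambda$, the SS-OM test has asymptotically correct level uniformly over all outcome laws satisfying $Y\perp Z\mid W$. Under every alternative, its power is within $o(1)$ of that of the oracle test under $(\widehat p,F)$ with $\{1-o(1)\}n$ labels. The total variation guarantee for the plug-in test (Berrett et al., 2020) requires $N\gg ns\log d$.

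### 3.2 Smooth covariate densities

Now let $W$ be absent and $X=Z\in[0,1]^d$, with $d$ fixed. Let $\mathcal P$ consist of the densities bounded below by $1/C_0$ whose $\alpha$-Hölder norm is at most $C_0$, where $C_0\ge2$.

**Theorem 5.** *Let $N=n$.*

*(a) If $\alpha>d/2$, there is $c>0$ such that the oracle is matched with $n_0=n-O(n^{1-c})$ labels. All remainders in Theorem 2 are $O(n^{-c})$.*

*(b) Let $\alpha<d/2$, $Y\in\{-1,1\}$ and $\theta=\int E(Y\mid X=x)\,dx$. There is $c>0$ such that, for large $n$, every estimator satisfies*
$$\sup_{p\in\mathcal P,\,F}P\big\{|\widehat\theta-\theta|\ge c\,n^{-2\alpha/(d+2\alpha)}\big\}\ge1/4.$$

An oracle can simulate any number of unlabeled samples. By Theorem 2(b), when $\alpha>d/2$, an unlimited unlabeled sample is therefore worth at most $o(n)$ additional labels in minimax risk. This holds at every $p$, for every outcome model and every scalar target.

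In part (b), the oracle estimator $n^{-1}\sum_iY_i/p(X_i)$ is root-$n$ consistent. So is its plug-in version, once $N$ is large enough to estimate $p$ uniformly within $n^{-1/2}$. Hence, when $\alpha<d/2$, unlabeled samples improve the polynomial rate under correct specification.

## 4. Discussion

The condition $N\gg(s\log d)^2$ was obtained from a bias calculation in linear regression. We have shown that it is an instance of a general comparison between known and estimated covariate laws, in which the worst-case cost is set by the entropy of the covariate model. The comparison also identifies a broad range of models in which the classical view of unlabeled data is correct.

Several questions remain. The most important is which oracles can be matched in polynomial time. We have not determined the best exponent in Theorem 1, the best dependence on $L$, the exact logarithms in Theorem 4, or the behavior at $\alpha=d/2$. The rate (5) is sharp over classes of a given size, and particular classes may allow more. Finally, the auxiliary model is assumed to be essentially correct, and it would be useful to quantify the effect of misspecifying it.

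---

# Supplementary Materials

## S1. Comparison with existing results

**Comparison with Chen and Zhang (2023).** For a linear coefficient, their estimator is explicit and avoids our additional logarithms. Theorem 4 covers arbitrary outcome laws and oracles, and it retains their allowance for a shift in the law of $W$. Their lower bound has order $n^{-1/2}$. Theorem 4(c), an unequal-sample version of the construction in Cai and Guo (2017), shows that their second term is also necessary.

**Comparison with results for particular functionals.** Bradic et al. (2022) and Wang and Shah (2024) combine a sparse auxiliary model with a dense or unrestricted outcome regression. Gu et al. (2026) and Gu (2026) study partially linear and related models with general hypothesis classes. Robins et al. (2009) give lower bounds under Hölder smoothness, and Theorem 5(b) is a version of their construction. These results use the form of a specific functional. Theorem 1 requires no estimating equation or influence function.

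**Comparison with model-X methods.** Berrett et al. (2020) bound the excess level of the plug-in randomization test by a total variation distance, and show that a worst-case statistic attains the bound. Theorem 1 avoids this obstruction by changing the test. Huang and Janson (2020), Barber and Janson (2022) and Bhaduri et al. (2025) condition on exactly or approximately sufficient statistics in parametric models. Niu et al. (2024) use an accurate outcome regression. Those works concern testing, whereas (3) controls the output under every outcome law and also applies to estimation.

**Comparison with learning theory.** Göpfert et al. (2019) distinguish knowing the covariate law from observing finitely many unlabeled samples, and give classification problems where the two differ. Theorem 2 bounds this difference when $p$ and $F$ vary independently and the output is low-dimensional.

**Origin of the techniques.** The passage from Bayes risks to randomized rules is classical in the comparison of experiments (Le Cam, 1964; Torgersen, 1991). Replacing observations one at a time is Lindeberg's device. Averaging over the number of conditioning observations is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). Asadi et al. (2018) combine chaining with mutual information. The additional step here is to compare the Bayes values of one observed and one oracle sample through the product bound in Lemma S3.

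## S2. Justifications of the lower bounds

**Proof of Theorem 3.** Let $W$ be uniform on $\{-1,1\}^d$, let $Z\in\{-1,1\}$, and let $Y$ be integer-valued. Put $a=\rho/2\le1/4$, so that $Na^2=H/8$. Define
$$p_0(z\mid w)=1/2,\qquad p_j(z\mid w)=(1+azw_j)/2\quad(1\le j\le d).$$
Then $|p_0/p_j-1|\le a/(1-a)\le\rho$.

*Part (a).* Put $b^2=\min\{1/4,H/(8n)\}$, so that $(ab)^{-2}\le64n_*$. For $y\in\{-1,1\}$, let $F_j$ have outcome density $(1+byw_j)/2$, and let $F_*$ have outcome density $(1+abyz)/2$. Each $F_j$ satisfies the null hypothesis, and $F_*$ is the alternative.

The variable $Y\{Z-E_p(Z\mid W)\}$ has variance at most one. Its mean is zero under every null with $|Y|\le1$, and is at least $15ab/16$ under $F_*$. Clipping $Y$ to $[-1,1]$ covers all other nulls. Reject when the average exceeds $ab/2$. By Chebyshev's inequality, both errors are at most $(16/7)^2/(n_0a^2b^2)<0.1$.

For one labeled sample, the likelihood ratio of $P_{p_j,F_j}$ to $P_{p_0,F_*}$ is
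$$1+W_j\frac{aZ+bY}{1+abYZ}.$$
Under $P_{p_0,F_*}$, $W$ is independent of $(Z,Y)$. Ratios with different indices therefore have inner product one. Each has second moment at most $1+(a^2+b^2)/(1-ab)\le1+2(a^2+b^2)$. For an unlabeled sample, the corresponding values are $1$ and $1+a^2$.

The uniform mixture over $j$ of the full-data laws thus satisfies
$$\chi^2\le d^{-1}\exp(2Na^2+2nb^2)\le d^{-1/2}. \tag{S1}$$
Its total variation distance from the alternative is at most $d^{-1/4}/2\le1/4$, so the two errors sum to at least $3/4$. A rule with $\mathcal M(S)\le1/4$ would have errors summing to at most $0.7$.

*Part (b).* Draw $j$ uniformly from $\{1,\dots,d\}$. Independently, draw a uniformly random function $g:\{-1,1\}^{d+1}\to\{1,\dots,M\}$. Let the auxiliary density be $p_j$ and let $Y=g(Z,W)$.

Consider the event that $n_0$ triples have distinct covariates, satisfy $y_i=g(z_i,w_i)$, and satisfy $\sum_iz_iw_{ij}\le an_0/2$. Under the oracle law, its probability is at least $1-n_0^22^{-d}-4/(a^2n_0)$.

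Now consider the output of the map. The probability that it labels correctly some covariate vector absent from the labeled data is at most $n_0/M$. Apart from that possibility, the event requires a set $I\subset\{1,\dots,n\}$ of size $n_0$, selected by the map, such that
$$\sum_{i\in I}(Z_iW_{ij}-a)\le-an_0/2. \tag{S2}$$
Define $I$ arbitrarily when the output does not select $n_0$ labeled samples. Given all covariates, $I$ is independent of $j$.

Let $E_0$ denote expectation under $p_0$, and put
$$v_j=(Z_iW_{ij}-a)_{i\le n},\qquad K=\frac1d\sum_{j=1}^dv_jv_j^\top\prod_{i\le N}(1+aZ_iW_{ij}).$$
By Markov's inequality and a change of measure, (S2) has probability at most
$$\frac{4E_0(\mathbf 1_I^\top K\mathbf 1_I)}{a^2n_0^2}\le\frac{4E_0\|K\|_{\rm op}}{a^2n_0}.$$
Under $p_0$, the summands of $K$ are independent with mean $(1-a^2)I_n$. Each entry of $K$ has variance at most $(1+a)^4(1+a^2)^N/d\le3d^{-7/8}$. Bounding the operator norm of $K-E_0K$ by its Frobenius norm gives $E_0\|K\|_{\rm op}\le1+3^{1/2}nd^{-7/16}\le3$.

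The total variation distance, averaged over $(j,g)$, is therefore at least
$$1-\frac{128N}{n_0H}-n_0^22^{-d}-\frac{n_0}{M}.$$
This exceeds $1/2$ for large $M$. ∎

**Justification of Remark 1.** Append to $W$ an independent Bernoulli variable $W_0$ with mean $\kappa=H/(2N)$. Repeat part (a), with $a=b=1/2$ when $W_0=1$ and $a=b=0$ otherwise. The mean-square radius has order $\kappa$. Each one-sample likelihood ratio has second moment at most $1+\kappa$, so again $\chi^2\le d^{-1/2}$. The variable $W_0Y\{Z-E_p(Z\mid W)\}$ has variance at most $\kappa$, and its mean under the alternative is at least $3\kappa/16$. Thus $O(1/\kappa)$ oracle labels suffice. ∎

**Proof of Theorem 4(c).** Put $a^2=s\log d/(48N)$ and $b^2=s\log d/(48n)$. Let $u=s^{-1/2}\mathbf 1_I$, where $I$ is a uniformly random $s$-subset of $\{1,\dots,d\}$. With independent standard normal errors, set
$$Z=a\,u^\top W+(1-a^2)^{1/2}\varepsilon_1,\qquad Y=b\,u^\top W+(1-b^2)^{1/2}\varepsilon_2.$$
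Here $\theta=0$. In the reference model, $(Z,Y)$ has the same law but is independent of $W$, so that $\theta=ab$.

The variable $g=E(u^\top W\mid Z,Y)$ is a linear function of $(Z,Y)$ that does not depend on $u$. Its variance is
$$\kappa=\frac{a^2+b^2-2a^2b^2}{1-a^2b^2}\le2(a^2+b^2)<\frac12.$$
By Mehler's formula, the one-sample likelihood ratio is $\sum_{k\ge0}\kappa^{k/2}h_k(u^\top W)h_k(g/\kappa^{1/2})$, where the $h_k$ are the orthonormal Hermite polynomials. The ratios for $u$ and $u'$ have inner product $(1-\kappa u^\top u')^{-1}\le\exp(2\kappa u^\top u')$. For an unlabeled sample, the same holds with $\kappa=a^2$.

Consequently, for an independent copy $I'$ of $I$,
$$1+\chi^2\le E\,d^{|I\cap I'|/6}\le(1+sd^{-5/6})^s\le\exp(d^{-1/6})\to1.$$
The second inequality bounds the hypergeometric moment generating function by the binomial one (Hoeffding, 1963, Theorem 4). The two hypotheses are asymptotically indistinguishable, and their values of $\theta$ differ by $ab=s\log d/\{48(nN)^{1/2}\}$. ∎

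**Proof of Theorem 5(b).** Fix a nonzero smooth function $\psi$ supported inside $(0,1)^d$, with $|\psi|\le1$, that is odd under $x_1\mapsto1-x_1$. Divide the cube into $k\asymp n^{2d/(d+2\alpha)}$ equal subcubes. Let $f$ equal a copy of $\psi$, rescaled in its argument, on each subcube, with independent random signs.

For $a=c'k^{-\alpha/d}$ with $c'$ small, consider the joint densities
$$\tfrac12\{1+(\pm a+y/4)f(x)\}.$$
Their covariate densities $1\pm af$ belong to $\mathcal P$. Their targets are $\theta=\mp(a/4)\int\psi^2/(1-a^2\psi^2)$.

Observe a Poisson number of samples with mean $2n$. This number is at least $n$ with probability tending to one. The subcubes are then independent. The count $K$ in each has mean $\lambda=2n/k$, which tends to zero because $\alpha<d/2$.

Let $L_\pm\ge2^{-K}$ be the mixture likelihoods in one subcube relative to uniform $(X,Y)$, and put $\tau=\int\psi^2$. For signs $\epsilon,\epsilon'$, the Poisson generating function gives
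$$E(2^KL_\epsilon L_{\epsilon'})=e^\lambda\cosh\{2\lambda\tau(1/16+\epsilon\epsilon'a^2)\}.$$
The $\chi^2$ divergence in one subcube is therefore at most
$$E\{2^K(L_+-L_-)^2\}=4e^\lambda\sinh(\lambda\tau/8)\sinh(2\lambda\tau a^2)\lesssim\lambda^2a^2.$$
The total Kullback–Leibler divergence is $O(n^2a^2/k)=O(c'^2)$. For small $c'$, Pinsker's inequality and the two-hypothesis testing bound complete the proof. ∎

## S3. Auxiliary lemmas

Write $\omega=(p,F,A)$, with $p\in\mathcal Q$ and $A\in\mathcal A$, and put
$$G(S,\omega)=P^{n_0}_{p_0,F}(T_{p_0}\in A)-P^n_{p,F}(S\in A).$$

**Lemma S1.** *The minimum of $\mathcal M$ is attained, and*
$$\min_S\mathcal M(S)=\sup_\Pi\min_S\int G(S,\omega)\,\Pi(d\omega),$$
*where $\Pi$ ranges over finitely supported priors.*

For $\eta>0$ and $\mu,x\in\mathbb R^{\mathcal T}$, define
$$\Phi(\mu)=\eta\log\sum_{t\in\mathcal T}e^{\mu_t/\eta},\qquad B_\mu(x)=\Phi(\mu+x)-\Phi(\mu)-\nabla\Phi(\mu)^\top x.$$

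**Lemma S2.** *The function $\Phi$ is convex, its oscillation on $[0,1]^{\mathcal T}$ is one, and $\max_t\mu_t\le\Phi(\mu)\le\max_t\mu_t+\eta L$. Moreover, for all $\mu,\mu',x,y$,*
$$B_{\mu'}(x)\le e^{2\|\mu'-\mu\|_\infty/\eta}B_\mu(x),\qquad B_\mu(x+y)^{1/2}\le B_\mu(x)^{1/2}+\frac{\|y\|_\infty}{(2\eta)^{1/2}}.$$

In the next lemma, $\pi(g)$ denotes the mean of $g$ under $\pi$.

**Lemma S3.** *Let $\pi$ and $\pi_+$ be probability distributions on a finite set $\Omega$, and let $\ell:\Omega\to[0,1]^{\mathcal T}$. Let $r=1+\sum_{j\ge1}g_j$ be a function on $\Omega$ with $|r-1|\le\rho\le1/2$, $|g_j|\le\gamma_j$ and $\sum_j\gamma_j<\infty$. Suppose that $(\ell,g_j)$ is a function of a variable $U_j$ on $\Omega$. Let $\tau_j$ be the total variation distance between the laws of $U_j$ under $\pi$ and $\pi_+$. Define*
$$D(\pi)=\pi(r\ell)/\pi(r)-\pi(\ell).$$
*Then*
$$\|D(\pi)\|_\infty\le\rho,\qquad\|D(\pi_+)-D(\pi)\|_\infty\le12\sum_j\gamma_j\tau_j.$$

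The last two lemmas concern Assumption 2. The distance between parameters is $\|\beta-\beta'\|_2+|\sigma-\sigma'|$, and constants depend only on $C_0$.

**Lemma S4.** *Given $M\gg s\log d$ covariate vectors from one group, there is a countably valued estimator in the parameter space whose error is at most $C(s\log d/M)^{1/2}$ with probability tending to one uniformly, as $d\to\infty$.*

**Lemma S5.** *Let $p_0$ belong to the model, and let $\zeta\log n$ be sufficiently small. There is a class $\mathcal Q$ of radius $C\zeta\log n$ about $p_0$, with $\log|\mathcal Q|\le Cs\log(dn)$, that has the following property. For every $p$ in the model within distance $\zeta$ of $p_0$, some $\widetilde p\in\mathcal Q$ satisfies $\mathrm{TV}(P_{p,F},P_{\widetilde p,F})\le Cn^{-2}$ for all $F$ allowed by Assumption 2.*

## S4. Proof of auxiliary lemmas

**Proof of Lemma S1.** A randomized rule is a vector of nonnegative functions in $L_\infty(\nu^n)$, indexed by $\mathcal T$, that sum to one. These vectors form a convex weak-* compact set. The map $S\mapsto G(S,\omega)$ is affine and weak-* continuous, because $P^n_{p,F}$ has a density in $L_1(\nu^n)$.

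Since $\mathcal A$ is closed under complements, $\mathcal M(S)=\sup_\Pi\int G(S,\omega)\,\Pi(d\omega)$. This function is lower semicontinuous, so it attains its minimum. Fan's (1953) theorem allows the minimum and supremum to be exchanged when the payoff is lower semicontinuous and convex on a compact convex set, and concave in the other argument on a convex set. These conditions hold here. ∎

**Proof of Lemma S2.** The bounds on $\Phi$ are immediate. Its oscillation is one because it is increasing in each coordinate and $\Phi(\mathbf 1)=\Phi(\mathbf 0)+1$. Let $q_\mu(t)\propto e^{\mu_t/\eta}$. Differentiation gives $x^\top\nabla^2\Phi(\mu)x=\eta^{-1}\mathrm{var}_{q_\mu}(x)$. Hence $\Phi$ is convex, and
$$B_\mu(x)=\eta^{-1}\int_0^1(1-u)\,\mathrm{var}_{q_{\mu+ux}}(x)\,du.$$
Pointwise, $q_{\mu'+ux}\le e^{2\|\mu'-\mu\|_\infty/\eta}q_{\mu+ux}$. Since $\mathrm{var}_q(x)=\min_c\sum_tq(t)(x_t-c)^2$, the first inequality follows.

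For the second, let $g(u)=B_\mu(x+uy)$ and $K=\|y\|_\infty^2/\eta$. Then $g\ge0$ and $g''\le K$. Therefore $0\le g(0)+ug'(0)+Ku^2/2$ for all real $u$, which forces $g'(0)^2\le2Kg(0)$. It follows that $g(1)\le\{g(0)^{1/2}+(K/2)^{1/2}\}^2$. ∎

**Proof of Lemma S3.** Fix one coordinate of $\ell$. Write $c=\mathrm{cov}_\pi(\ell,r)$ and $m=\pi(r)$, and define $c_+$ and $m_+$ from $\pi_+$. Then $D(\pi)=c/m$, with $|c|\le\rho/2$ and $m,m_+\ge1/2$. This proves the first bound.

If a function of $U_j$ takes values in an interval of length $h$, its two means differ by at most $h\tau_j$. Applying this to $g_j$, $\ell$ and $\ell g_j$ gives
$$|\pi_+(g_j)-\pi(g_j)|\le2\gamma_j\tau_j,\qquad|\mathrm{cov}_{\pi_+}(\ell,g_j)-\mathrm{cov}_\pi(\ell,g_j)|\le5\gamma_j\tau_j.$$
Summing over $j$, we obtain
$$\Big|\frac{c_+}{m_+}-\frac cm\Big|\le\frac{|c_+-c|}{m_+}+\frac{|c|\,|m_+-m|}{m\,m_+}\le2|c_+-c|+|m_+-m|\le12\sum_j\gamma_j\tau_j.\qquad∎$$

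**Proof of Lemma S4.** Apply the Lasso to half of the sample, with penalty a large constant times $(\log d/M)^{1/2}$. Sub-Gaussian designs with bounded spectrum satisfy the restricted eigenvalue condition with probability tending to one when $M\gg s\log d$ (Rudelson and Zhou, 2013). The Lasso error is then at most $C(s\log d/M)^{1/2}$ in $\ell_2$, with probability tending to one (Bickel et al., 2009).

On that event, the mean squared residual on the other half has conditional mean $\sigma^2+O(s\log d/M)$ and conditional variance $O(1/M)$. Chebyshev's inequality gives the bound for $\sigma$.

Finally, choose a point of a countable dense subset of the parameter space whose distance from this estimate is within $M^{-1/2}$ of the infimum. This changes only the constant. ∎

**Proof of Lemma S5.** The parameters within distance $\zeta$ of $(\beta_0,\sigma_0)$ have an $n^{-2}$-net with at most $d^s(Cn^2)^{s+1}$ points. By Pinsker's inequality, passing to the nearest net point changes $P_{p,F}$ by at most $Cn^{-2}$ in total variation.

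For a net point $p$, let $u$ be $p/p_0-1$ clipped to $[-t,t]$, where $t=C'\zeta\log n\le1/8$. Define
$$\widetilde p=p_0\Big(1+u-\int up_0\,dz\Big).$$
This is a conditional density with $|\widetilde p/p_0-1|\le2t$, and hence $|p_0/\widetilde p-1|\le3t$. Let $\mathcal Q$ consist of these densities.

With $h=p/p_0-1-u$, we have $p-\widetilde p=p_0(h-\int hp_0\,dz)$. Therefore
$$\mathrm{TV}(P_{p,F},P_{\widetilde p,F})\le E_{p_0,F}|h|\le(P_{p,F}+P_{p_0,F})(|p/p_0-1|>t).$$
Put $x=Z-W^\top\beta_0$ and $y=W^\top(\beta-\beta_0)/\zeta$. The Gaussian form of the densities gives $|\log(p/p_0)|\le C\zeta(1+x^2+y^2)$. Under both laws, $x$ and $y$ have bounded sub-Gaussian norms. Thus $x^2+y^2\le C\log n$ outside an event of probability $n^{-2}$. Taking $C'$ large proves the claim. ∎

## S5. Proof of the main results

**Proof of Theorem 1.** Since $\mathcal M\le1$, we may assume $\Delta\le1$. By Lemma S1, it suffices to treat $\omega=(p,F,A)$ drawn from an arbitrary finitely supported prior. Let $\ell\in\{0,1\}^{\mathcal T}$ be the indicator vector of $A$. Put
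$$\lambda=\frac{n_0}{n-n_0},\qquad\eta=\max(\rho,\Delta^{1/4}/L).$$
Then $\rho\le\eta\le1$ and $\Delta=\lambda(1+\lambda)LJ^2$.

**Step (1): Interpolation.** Given $\omega$, draw independent samples $O_1,O_2,\dots$ from $P_{p,F}$ and $O_1^0,O_2^0,\dots$ from $P_{p_0,F}$. Define
$$\mathcal D_{i,k}=(O_1,\dots,O_i,O_1^0,\dots,O_k^0),\qquad V(i,k)=E\,\Phi\{E(\ell\mid\mathcal D_{i,k})\}.$$
By Jensen's inequality, $V$ is nondecreasing in both arguments. Among rules based on $\mathcal D_{i,k}$, the largest probability of an output in $A$ is $E\max_tE(\ell_t\mid\mathcal D_{i,k})$. Lemma S2 therefore gives
$$\min_SE\,G(S,\omega)\le V(0,n_0)-V(n,0)+\eta L. \tag{S3}$$

For each $m\in\{n_0+1,\dots,n\}$, monotonicity gives
$$
\begin{aligned}
V(0,n_0)-V(n,0)&\le V(m-n_0,n_0)-V(m,0)\\
&=\sum_{k=0}^{n_0-1}\{V(m-k-1,k+1)-V(m-k,k)\}.
\end{aligned}
$$
Let $\mathcal R=\{(i,k):0\le k<n_0,\ n_0\le i+k<n\}$. Averaging over $m$ yields
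$$V(0,n_0)-V(n,0)\le\frac1{n-n_0}\sum_{(i,k)\in\mathcal R}\{V(i,k+1)-V(i+1,k)\}. \tag{S4}$$

**Step (2): One replacement.** Fix $(i,k)$, and write $\mathcal D=\mathcal D_{i,k}$ and $O_{i+1}=(W,Z,Y)$. Let $\pi$ be the posterior of $\omega$ given $(\mathcal D,W,Z)$, and let $\pi_+$ be the posterior given $(\mathcal D,W,Z,Y)$. Put
$$\mu=\pi(\ell),\qquad\mu_+=\pi_+(\ell),\qquad\Gamma=B_\mu(\mu_+-\mu).$$
Since $E(\mu_+\mid\mathcal D,W,Z)=\mu$, we have
$$V(i+1,k)=E\Phi(\mu)+E\Gamma,\qquad0\le E\Gamma\le V(i+1,k)-V(i,k). \tag{S5}$$

Let $r=r_p(Z,W)$, and define $E^0(\cdot)=E(r\,\cdot)$. By (2), under $E^0$ the tuple $(\omega,\mathcal D,W,Z,Y)$ has the law of $(\omega,\mathcal D,O^0_{k+1})$. For fixed $(Z,W)$, regard $r$ as a function of $\omega$. By Bayes' formula, the posterior means of $\ell$ under $E^0$, before and after observing $Y$, are
$$\mu^0=\mu+D(\pi),\qquad\mu^0_+=\mu_++D(\pi_+),$$
with $D$ as in Lemma S3. Hence
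$$V(i,k+1)=E^0\Phi(\mu^0)+E^0B_{\mu^0}(\mu_+^0-\mu^0). \tag{S6}$$

Under $E^0$, the variable $Z$ is independent of $\omega$ given $(\mathcal D,W)$. Also, $(\omega,\mathcal D,W)$ has the same law under $E$ and $E^0$. Therefore $\mu^0=E(\ell\mid\mathcal D,W)=E(\mu\mid\mathcal D,W)$, and
$$E^0\Phi(\mu^0)=E\Phi(\mu^0)\le E\Phi(\mu).$$

Put $\xi=\|D(\pi_+)-D(\pi)\|_\infty$. We have $\|\mu^0-\mu\|_\infty\le\rho$ by Lemma S3, and $r\le1+\rho\le e^{\rho/\eta}$. Apply both inequalities of Lemma S2 to the last term of (S6), and subtract (S5). This gives
$$V(i,k+1)-V(i+1,k)\le e^{3\rho/\eta}E\Big\{\Gamma^{1/2}+\frac{\xi}{(2\eta)^{1/2}}\Big\}^2-E\Gamma. \tag{S7}$$

**Step (3): The information bound.** For an array of random variables $Q=(Q_{i,k})$, write
$$\langle Q\rangle=\frac1{n-n_0}\sum_{(i,k)\in\mathcal R}E\,Q_{i,k}.$$
This is integration against a measure of total mass $n_0$, so Minkowski's inequality applies. For each fixed $k$, the upper bounds in (S5) telescope to at most one. Thus
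$$\langle\Gamma\rangle\le\lambda. \tag{S8}$$

Let $\varepsilon_j=2^{-j}\rho$ and $r_p^{(0)}=1$. For $j\ge1$, let $r_p^{(j)}$ be a center within $\varepsilon_j$ of $r_p$ in a fixed minimal $\varepsilon_j$-cover. If $H(\varepsilon_j)=\infty$, take $r_p^{(j)}=r_p$. Set
$$g_j=(r_p^{(j)}-r_p^{(j-1)})(Z,W),\qquad U_j=(A,r_p^{(j-1)},r_p^{(j)}).$$
Then $r=1+\sum_jg_j$ and $|g_j|\le3\varepsilon_j$. For fixed $(Z,W)$, the pair $(\ell,g_j)$ is a function of $U_j$. Lemma S3 gives $\xi\le36\sum_j\varepsilon_j\tau_j$.

The variable $U_j$ is a function of $\omega$ alone, and is the same for all $(i,k)$. Its entropy is at most $L+2H(\varepsilon_j)$. Writing $I$ for mutual information, Pinsker's inequality gives
$$2E\tau_j^2\le I(U_j;Y\mid\mathcal D_{i,k},W,Z)\le I(U_j;O_{i+1}\mid\mathcal D_{i,k}).$$
For fixed $k$, the chain rule bounds the sum of the right side over $i$ by the entropy of $U_j$. Also, $\tau_j\le1$ gives $\langle\tau_j^2\rangle\le n_0\le\lambda n$. Hence
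$$\langle\tau_j^2\rangle\le\lambda\min\{L+H(\varepsilon_j),n\}.$$
By Minkowski's inequality and the monotonicity of $H$,
$$\langle\xi^2\rangle^{1/2}\le36\lambda^{1/2}\sum_{j\ge1}\varepsilon_j\big[L^{1/2}+\min\{H(\varepsilon_j),n\}^{1/2}\big]\le72\lambda^{1/2}J. \tag{S9}$$

**Step (4): Conclusion.** Combining (S4), (S7) and (S9) with Minkowski's inequality gives
$$V(0,n_0)-V(n,0)\le e^{3\rho/\eta}\big\{\langle\Gamma\rangle^{1/2}+51J(\lambda/\eta)^{1/2}\big\}^2-\langle\Gamma\rangle.$$
The right side increases with $\langle\Gamma\rangle$. By (S8) and $\rho\le\eta$, it is at most
$$\lambda\big\{e^{3\rho/\eta}(1+51J\eta^{-1/2})^2-1\big\}\le C\lambda\Big(\frac\rho\eta+\frac J{\eta^{1/2}}+\frac{J^2}\eta\Big).$$
Since $\eta\ge\Delta^{1/4}/L$ and $\rho L^{1/2}\le J$, we have
$$\frac{\lambda\rho}\eta\le\Delta^{1/4},\qquad\frac{\lambda J}{\eta^{1/2}}\le\Delta^{3/8},\qquad\frac{\lambda J^2}\eta\le\Delta^{3/4}.$$
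Finally, $\eta L\le\rho L+\Delta^{1/4}$. Substitution into (S3) gives the stated bound for every finitely supported prior. Lemma S1 completes the proof. ∎

**Proof of Theorem 2.** For each of the countably many values $p_0$, use the rule of Theorem 1 for $T_{p_0}$ and $\mathcal Q(p_0)$. On the event in Assumption 1, replacing $p$ by $\widetilde p$ changes the law of the labeled samples by at most $\delta$ in total variation. This proves (a).

For (b), let $T_{p_0}$ attain $R_{n_0}(p_0)$. Such a rule exists by the compactness used in Lemma S1. On the same event,
$$P(\widehat T\in A_F\mid\widehat p=p_0)\le R_{n_0}(p_0)+\mathrm{err}+\delta.$$

Given samples from $P_{p_0,F'}$, retain each independently with probability $(1-\rho)/r_{\widetilde p}(Z,W)\le1$. For every $F'$, the overall retention probability is $1-\rho$, and the retained samples are independent draws from $P_{\widetilde p,F'}$. By Markov's inequality, fewer than $k$ are retained with probability at most $\rho^{1/2}$. Therefore
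$$R_{n_0}(p_0)\le R_k(\widetilde p)+\rho^{1/2}\le R_k(p)+\delta+\rho^{1/2}.$$
Adding the probability $\delta$ that the pilot fails proves (b). ∎

**Proof of Theorem 4(a) and (b).** Let $0<\epsilon\le1/4$, and reserve $\lceil\epsilon n\rceil$ labeled samples. Construct the pilot from the unlabeled samples if $N\ge2n$, and from the reserved samples otherwise. In either case it uses $M\ge\epsilon N/2$ samples from one group.

Apply Lemmas S4 and S5 with $\zeta=C\{s\log d/(\epsilon N)\}^{1/2}$. Provided that $\zeta\log n\to0$, Assumption 1 holds for the remaining labeled samples, with $\delta\to0$ and
$$\rho^2\lesssim\frac{s\log d\log^2n}{\epsilon N},\qquad J^2\lesssim\rho^2s\log(dn).$$
Since $L=O(\log n)$, it follows that
$$LJ^2\lesssim\frac{\Lambda}{\epsilon N},\qquad(\rho L)^2\lesssim\frac{s\log d\log^4n}{\epsilon N}\lesssim\frac\Lambda{\epsilon N}.$$

For (a), take $\epsilon=\max\{(\Lambda/N)^{1/4},n^{-1/2}\}$ and $n_0=n-2\lceil\epsilon n\rceil$. Then $\Delta\lesssim\Lambda/(\epsilon^3N)\le\epsilon\to0$.

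For (b), take $\epsilon=1/4$. Then $\Delta\lesssim n_0\Lambda/(nN)\to0$.

In both cases, $\zeta\log n\to0$ and $\rho L\to0$. ∎

**Proof of Theorem 5(a).** Let $0<\gamma\le1/2$, and reserve $M=\lceil n^{1-\gamma}\rceil$ samples for a histogram with side length of order $M^{-1/(2d+2)}$. Its bias is $O(M^{-\min(\alpha,1)/(2d+2)})$. By Hoeffding's inequality and a union bound, its uniform stochastic error is $O\{M^{-1/(2d+2)}(\log n)^{1/2}\}$ with probability at least $1-1/n$.

Project approximately, in supremum norm, onto a countable dense subset of $\mathcal P$. For large $n$, this gives $\|\widehat p-p\|_\infty\le n^{-c_1}$ with the same probability, where $c_1>0$ does not depend on $\gamma$.

Take $\mathcal Q(p_0)=\{p\in\mathcal P:\|p-p_0\|_\infty\le n^{-c_1}\}$, which has radius $\rho=C_0n^{-c_1}$. A Hölder ball has supremum-norm entropy $O(\varepsilon^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), and $p\mapsto p_0/p$ is Lipschitz on $\mathcal P$. Since $\alpha>d/2$,
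$$J\lesssim\rho L^{1/2}+\rho^{1-d/(2\alpha)}.$$
Hence $LJ^2\lesssim n^{-c_2}$ for some $c_2>0$ that does not depend on $\gamma$. With $n_0=n-2M$, we obtain $\Delta\lesssim n^{2\gamma-c_2}$. Choosing $\gamma=\min(c_2/4,1/2)$ completes the proof. ∎
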